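\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Optimal Download Cost of\\
Private Information Retrieval for Arbitrary Message Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user recovers one of $K$ messages, without error, from $N$ non-colluding databases that each hold every message, and no single database learns which message is wanted. Suppose that each message has $L$ symbols, that messages and answers use the same $M$-ary alphabet, $M\geq2$, and that the length of an answer is determined by the query. Sun and Jafar showed that the smallest worst-case download is then $\lceil L/C\rceil$ symbols, where $1/C=1+1/N+\cdots+1/N^{K-1}$. We give a short, self-contained proof for all $K,N,L,M$. The difficult step is to construct a scheme for $L=N^{K-1}$, which was originally done by three interlocking algorithms. We write such a scheme in one formula, by labeling each downloaded sum with a set of messages and a walk on the databases. Deleting the last step of a walk locates the side information, and privacy holds because each database knows what that step was.
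\end{abstract}

\section{Introduction}
Private information retrieval \cite{CGKS} asks how a user can fetch one of $K$ messages from $N$ replicated, non-colluding databases while hiding the choice from each of them. The largest possible ratio of message length to download, called the capacity, was found by Sun and Jafar \cite{SJcap} to be
\begin{equation}
C=\left(1+\frac1N+\cdots+\frac1{N^{K-1}}\right)^{-1}.\label{eq:C}
\end{equation}
In \cite{SJlen} they went on to treat every fixed message length $L$. With zero error and a common alphabet for messages and answers, the best worst-case download is exactly $\lceil L/C\rceil$. Most of that proof is spent on the length $L=N^{K-1}$, where the theorem demands a scheme of rate exactly $C$ for every realization of the queries. The scheme is produced by an algorithm that alternates between two subroutines. It is analyzed through a structural lemma and a system of recurrences for the number of sums at each database.

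Several other constructions of rate $C$ are known. The closest to ours is due to Blackburn, Etzion and Paterson \cite[Section 3.4]{BEP}. They avoid recursion by indexing the downloaded sums with strings and linking them through a graph that depends on the desired message. Their scheme has message length $N^K$, so it does not cover the critical length. The very simple code of Tian, Sun and Chen \cite{TSC} has length $N-1$, but it attains $C$ for the expected download and not in the worst case. Zhang and Xu \cite{ZX} reach length $N^{K-1}$ as a special case of an iterative construction for colluding databases, and D'Oliveira and El Rouayheb \cite{DR} attain $C$ by a lifting procedure. Both of these work over finite fields.

In this note we prove the theorem of \cite{SJlen} in full, using no outside results beyond the basic properties of entropy. The new ingredient is a labeling of the downloaded sums by walks on the databases. It replaces the algorithms and their analysis with one definition, one formula and one injectivity check. The converse and the scheme for short messages rest on known ideas, which we credit where they appear and prove in a few lines each.

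{\it Notation: We write $[a:b]=\{a,\ldots,b\}$ and $W_{[a:b]}=(W_a,\ldots,W_b)$, both empty if $a>b$. The integers modulo $M$ are denoted by $\Z_M$, and $|\cdot|$ is the size of a set or the length of a string. We use $0^0=1$.}

\section{Problem Statement}\label{sec:model}
Each of $N$ databases holds the messages $W_1,\ldots,W_K\in\Z_M^L$. To obtain $W_\theta$, the user draws discrete random queries $Q_1^{[\theta]},\ldots,Q_N^{[\theta]}$, independently of the messages, and sends $Q_n^{[\theta]}$ to database $n$. On receiving a query $q$, database $n$ replies with a string $A_n(q)$ of $M'$-ary symbols. This string is a function of $q$ and the messages, and its length is a function of $n$ and $q$ alone. A PIR scheme must meet two conditions.
\begin{itemize}
\item[] [Correctness] For every $\theta$, the queries and the answers determine $W_\theta$, whatever the messages are.
\item[] [Privacy] For every $n$, the distribution of $Q_n^{[\theta]}$ does not depend on $\theta$.
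\end{itemize}
The download cost $D$ of a scheme is the largest value of $\sum_n|A_n(Q_n^{[\theta]})|$ over all $\theta$ and all realizations of the queries. We write $D_L$ for the least cost of any scheme, linear or not. This is the model of \cite{SJlen}. The convention on answer lengths is implicit there, and is explicit in \cite{BEP,TSC}. Below, $C$ simply abbreviates the expression (\ref{eq:C}).

\section{Results}
\subsection{Matching Alphabet $(M=M')$}
\begin{theorem}[Sun and Jafar \cite{SJlen}]\label{thm:main}
In the model of Section \ref{sec:model}, for all positive integers $N,K,L$ and all $M=M'\geq2$,
\[
D_L=\left\lceil \frac LC\right\rceil .
\]
\end{theorem}
Section \ref{sec:converse} proves the converse. Section \ref{sec:block} proves achievability for $L=N^{K-1}$, and Section \ref{sec:all} extends it to every $L$. Two remarks relate the argument to the original one.
\begin{enumerate}
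\item For $L=N^{K-1}$, each database is asked for the same kinds of sums as in \cite{SJlen}, and privacy again comes from the random permutations introduced in \cite{SJcap}. The gain is in the proof. The quantities that \cite{SJlen} defines by recurrences are numbers of walks with a given endpoint, and once the walks themselves serve as labels these numbers are never needed.
\item Symmetry among the messages does not have to be enforced or verified, since the labels are fixed before $\theta$ is chosen. The cases $N=1$ and $K=1$ require no separate scheme.
\end{enumerate}

\subsection{Mismatched Alphabet $(M\neq M')$}
The second result of \cite{SJlen} is a quick consequence.
\begin{theorem}[Sun and Jafar \cite{SJlen}]\label{thm:mis}
In the model of Section \ref{sec:model}, let $N,M,M'\geq2$ and $K,L\geq1$, and put $L'=\lceil L\log_{M'}M\rceil$. Then
$\lceil L'/C\rceil-2\leq D_L\leq\lceil L'/C\rceil$.
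\end{theorem}
The proof is in Section \ref{sec:mis}. The statement in \cite{SJlen} also allows $N=1$, but that case has to be excluded here. For $N=1$, $K=4$, $L=1$, $M=2$ and $M'=16$, one downloaded symbol carries all four messages, whereas $\lceil L'/C\rceil-2=2$. Theorem \ref{thm:main} is not affected.

\section{Proof of Theorem \ref{thm:main}: Converse}\label{sec:converse}
We allow any two alphabets, so that the bound also serves for Theorem \ref{thm:mis}. The argument is a condensed form of the converse in \cite{SJcap}, and its key inequality appears as Lemma 1 of \cite{SJldc}.

\begin{lemma}\label{lem:converse}
Every PIR scheme has $D\geq\ell/C$, where $\ell=L\log_{M'}M$.
\end{lemma}
\begin{proof}
Take the messages independent and uniform, and measure entropy in base $M'$, so that $H(W_k)=\ell$. For $k\in[0:K]$ define
\[
\eta_k(n,q)=H\big(A_n(q)\mid W_{[k+1:K]}\big),\qquad
E_k=\sum_{n=1}^N\mathbb{E}\,\eta_k\big(n,Q_n^{[\theta]}\big).
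\]
By privacy, $E_k$ does not depend on $\theta$. Let $(q_1,\ldots,q_N)$ be any realization of the queries for $\theta=k\in[1:K]$, and let $A=(A_1(q_1),\ldots,A_N(q_N))$. Then
\[
\sum_n\eta_k(n,q_n)\;\geq\;H(A\mid W_{[k+1:K]})
\;=\;\ell+H(A\mid W_{[k:K]})
\;\geq\;\ell+\frac1N\sum_n\eta_{k-1}(n,q_n).
\]
The first step is subadditivity, the second holds because $A$ determines $W_k$, and the third because $A$ determines each $A_n(q_n)$. Averaging over the queries gives $E_k\geq\ell+E_{k-1}/N$. Since $E_0\geq0$, we obtain $E_K\geq\ell/C$. Finally $E_K\leq D$, because $\eta_K(n,q)=H(A_n(q))\leq|A_n(q)|$.
\end{proof}
For $M=M'$ we have $\ell=L$, and $D$ is an integer, so $D_L\geq\lceil L/C\rceil$.

\section{Proof of Theorem \ref{thm:main}: Achievability for $L=N^{K-1}$}\label{sec:block}
Every downloaded symbol will be a sum, modulo $M$, of one symbol from each message in some set $S$. We begin with an example, on which the proof does not depend.

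\subsection{Example: $K=3$ Messages, $N=3$ Databases, $L=9$ Symbols}
Let $a_i,b_i,c_i$ be the symbols of $W_1,W_2,W_3$, each message listed in a secret random order. The table has one row for each nonempty set $S$ and each walk $w$ that starts at database 1 and has $|S|$ entries. The sum in that row is requested from the database where $w$ ends.
\[
\begin{array}{|c|l|l||l|l|l|}\hline
\text{Database}&S&w&\theta=1&\theta=2&\theta=3\\\hline
1&\{1\}&1&a_1&a_1&a_1\\
 &\{2\}&1&b_1&b_1&b_1\\
 &\{3\}&1&c_1&c_1&c_1\\
 &\{1,2,3\}&1,2,1&a_6+b_3+c_3&a_3+b_6+c_2&a_2+b_2+c_6\\
 &\{1,2,3\}&1,3,1&a_7+b_5+c_5&a_5+b_7+c_4&a_4+b_4+c_7\\\hline
2&\{1,2\}&1,2&a_2+b_1&a_1+b_2&a_2+b_2\\
 &\{1,3\}&1,2&a_3+c_1&a_3+c_2&a_1+c_2\\
 &\{2,3\}&1,2&b_3+c_3&b_3+c_1&b_1+c_3\\
 &\{1,2,3\}&1,3,2&a_8+b_5+c_5&a_5+b_8+c_4&a_4+b_4+c_8\\\hline
3&\{1,2\}&1,3&a_4+b_1&a_1+b_4&a_4+b_4\\
 &\{1,3\}&1,3&a_5+c_1&a_5+c_4&a_1+c_4\\
 &\{2,3\}&1,3&b_5+c_5&b_5+c_1&b_1+c_5\\
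 &\{1,2,3\}&1,2,3&a_9+b_3+c_3&a_3+b_9+c_2&a_2+b_2+c_9\\\hline
\end{array}
\]
Suppose $\theta=1$ and consider the row with $S=\{1,2,3\}$ and $w=(1,3,2)$. Removing $\theta$ from $S$ and the last entry from $w$ leads to the row with $\{2,3\}$ and $(1,3)$. The difference of the two sums is $a_8$. All nine desired symbols are obtained in this way or directly, from $13=9/C$ downloads. For each $\theta$, no database is shown the same symbol twice.

\subsection{Definitions}
A \emph{walk} is a sequence of databases that starts with $1$ and in which consecutive entries differ. A \emph{slot} is a pair $x=(S,w)$, where $S\subseteq[1:K]$ is nonempty and $w$ is a walk with $|S|$ entries. The slot is \emph{located at} the last entry of $w$. Let $X_k$ be the set of slots with $k\in S$.

Each $S$ occurs in $(N-1)^{|S|-1}$ slots, and $\sum_{T\subseteq J}(N-1)^{|T|}=N^{|J|}$ for any finite set $J$. Apply this with $T=S\setminus\{k\}$, first for $J=[1:K]\setminus\{k\}$ and then for $J=[k+1:K]$. It shows that $N^{K-1}$ slots have $k\in S$, and that $N^{K-k}$ slots have $\min S=k$. Hence
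\begin{equation}
|X_k|=N^{K-1}=L,\qquad \text{number of slots}=\sum_{k=1}^KN^{K-k}=\frac LC.\label{eq:count}
\end{equation}

\subsection{The Queries}
The user privately draws independent, uniformly random bijections $\gamma_k:X_k\to[1:L]$, one for each $k\in[1:K]$. Given $\theta$, the \emph{parent} of a slot $x=(S,w)$ with $\theta\in S$ and $|S|\geq2$ is the slot
\[
x^-=\big(S\setminus\{\theta\},\ w\text{ without its last entry}\big).
\]
For each slot $x=(S,w)$, the database at which $x$ is located is asked for
\begin{equation}
Y(x)=\sum_{k\in S}W_k\big(\gamma_k(\phi_k(x))\big),\qquad\text{where}\quad
\phi_k(x)=\begin{cases}x^-&\text{if }\theta\in S\text{ and }k\neq\theta,\\ x&\text{otherwise.}\end{cases}\label{eq:scheme}
\end{equation}
Note that $\phi_k$ maps $X_k$ into $X_k$. The query to a database consists of the positions $\gamma_k(\phi_k(x))$, $k\in S$, for its slots $x$, listed in a fixed public order.

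\subsection{Proof of Correctness, Privacy and Optimality}
\begin{lemma}\label{lem:block}
For $L=N^{K-1}$, the scheme (\ref{eq:scheme}) is correct and private, and its cost is the integer $L/C$.
\end{lemma}
\begin{proof}
One symbol is downloaded per slot, so the cost is given by (\ref{eq:count}).

\emph{Correctness.} Let $x=(S,w)\in X_\theta$. By (\ref{eq:scheme}), the symbol $W_\theta(\gamma_\theta(x))$ equals $Y(x)$ if $S=\{\theta\}$, and $Y(x)-Y(x^-)$ otherwise. Its position $\gamma_\theta(x)$ is part of the queries, and $\gamma_\theta$ is onto, so all of $W_\theta$ is recovered.

\emph{Privacy.} Fix a database $n$, and let $X_{k,n}$ be the set of slots of $X_k$ located at $n$. This set does not depend on $\theta$. We claim that $\phi_k$ is injective on it. Let $x\in X_{k,n}$ and $\phi_k(x)=(T,v)$. A parent is never located at the same database as its child. So if $v$ ends in $n$ then $x=(T,v)$, and if it does not then $x=(T\cup\{\theta\},(v,n))$. This proves the claim.

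The query to database $n$ is the $K$-tuple of maps $\gamma_k\circ\phi_k:X_{k,n}\to[1:L]$. A fixed injection followed by a uniformly random bijection is a uniformly random injection. The query therefore consists of $K$ independent, uniformly random injections $X_{k,n}\to[1:L]$, whatever $\theta$ is.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: Achievability for Arbitrary $L$}\label{sec:all}
As in \cite{SJlen}, we cut the messages into blocks and run a scheme on each block, with the same $\theta$ and independent randomness. Lengths and costs add, and correctness is inherited. Privacy is also inherited, since the query to a database is a tuple of independent parts whose distributions do not depend on $\theta$.

\subsection{A Scheme for Short Blocks}
Short blocks are handled by the one-time pad scheme of \cite{CGKS}, in the form for several databases that goes back to \cite{SRR}.
\begin{lemma}\label{lem:pad}
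For message length $r\in[1:N-1]$ there is a PIR scheme of cost $r+1$.
\end{lemma}
\begin{proof}
Regard the messages as one vector $W\in\Z_M^{Kr}$, and let $e_i$ be the unit vector with $e_i\cdot W=W_\theta(i)$. Draw $z\in\Z_M^{Kr}$ uniformly. Send $z$ to database $1$, and $z+e_i$ to database $i+1$ for $i\in[1:r]$. Each of these databases returns the dot product of its query with $W$, and the others return nothing. Every vector sent is uniform, and $W_\theta(i)=(z+e_i)\cdot W-z\cdot W$.
\end{proof}

\subsection{Proof that the Cost is $\lceil L/C\rceil$}
Put $P=N^{K-1}$ and write $L=GP+R$ with $0\leq R<P$. By Lemma \ref{lem:block}, $G$ blocks of length $P$ cost the integer $GP/C$. It remains to retrieve $R$ symbols at cost $\lceil R/C\rceil$. We may assume $R>0$, which forces $N\geq2$.

Cut these symbols into $\lceil R/(N-1)\rceil$ nonempty blocks of length at most $N-1$. By Lemma \ref{lem:pad} their total cost is
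\[
R+\left\lceil\frac R{N-1}\right\rceil
=R+\left\lceil\frac{R-R/P}{N-1}\right\rceil
=\left\lceil\frac RC\right\rceil .
\]
The first equality holds because $0\leq R/P<1$, so an integer multiple of $N-1$ is at least $R-R/P$ exactly when it is at least $R$. The second follows from the geometric sum $1/C=1+(1-1/P)/(N-1)$. The total cost is $GP/C+\lceil R/C\rceil=\lceil L/C\rceil$, which completes the proof of Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:mis}}\label{sec:mis}
\subsection{Converse}
We have $\ell=L\log_{M'}M>L'-1$, and $1/C<2$ because $N\geq2$. Lemma \ref{lem:converse} gives $D_L\geq\ell/C>L'/C-2$. As $D_L$ is an integer, $D_L\geq\lceil L'/C\rceil-2$.

\subsection{Achievability}
Since $M^L\leq(M')^{L'}$, the databases can rewrite each message as $L'$ symbols of the $M'$-ary alphabet, using a fixed injection. Theorem \ref{thm:main} then gives a scheme of cost $\lceil L'/C\rceil$.\qed

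\section{Conclusion}
In the model of Section \ref{sec:model} with matching alphabets, the formula $D_L=\lceil L/C\rceil$ follows from one entropy inequality, the scheme (\ref{eq:scheme}), and a one-time pad for the leftover symbols. The walks do all the bookkeeping in (\ref{eq:scheme}). The last entry of a walk names the database that supplies a sum, and the preceding entries locate the side information needed to decode it.

\end{document}
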